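# How Many Copies Does Joint Adaptation Need? Minimax Regret for Selecting Text While Training Parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

A language-model system can choose among $K$ prompts while it trains its parameters. Alternating methods keep one copy of the parameters, and a bilevel search keeps one per prompt. We determine the minimax regret for every budget in between. The selector keeps $S<K$ live copies, the tasks are an arbitrary sequence fixed in advance, and a copy trained for $u$ rounds has regret at most $H(u)$ under its own prompt. For every learning curve $H$ and every fixed $S$, an explicit recursion gives the minimax high-probability regret against the best prompt–parameter pair, up to factors polynomial in $K$ and $\log T$. For $H(u)=u^{1-\gamma}$, the exponent of $T$ is exactly
$$\max\left\{\frac12,\ \frac{1+\gamma}{1+2\gamma+2\gamma^2+\cdots+2\gamma^S}\right\}.$$
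Square-root learning curves give $3/4,\ 3/5,\ 6/11,\ 12/23,\ldots$ for one, two, three, and four copies. Two copies attain square-root regret exactly when $\gamma\ge1/\sqrt2$. Some fixed number of copies attains it for every $K$ exactly when $\gamma>1/2$.

## 1 Introduction

Consider an agent that fine-tunes an adapter on the tasks it serves. Its developer has several candidate prompts, and the best adapter depends on which prompt is installed. A newly installed prompt may look poor only because the adapter has not yet learned to use it. A fair trial takes a long training run, and during that run the tasks may begin to favor a prompt that nobody is testing. The developer can host only a few adapters at once. *How much does each additional copy of the parameters reduce the regret of joint adaptation?*

Kim et al. (2026b) compare text, parameter, and joint adaptation against the best fixed prompt–parameter pair. Their square-root guarantees for stateful systems use candidates built before deployment, influence that ends after a bounded number of rounds, and an evaluator of each candidate's own history. Parameters trained during deployment have none of these properties. Evaluating a prompt on its own history means keeping a copy alive and training it.

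We therefore take the number of live copies as the resource. One copy corresponds to alternating prompt changes with weight updates, in the manner of Soylu et al. (2024) and Kim et al. (2026a), under deployment-only feedback. With $K$ copies, every prompt's own history is observed. The same budget underlies the champion–challenger method of Wu et al. (2021), whose worst-case guarantee for square-root learning curves is $\widetilde O(T^{2/3})$ on i.i.d. tasks. We show that two copies achieve $\widetilde O(T^{3/5})$ on arbitrary tasks, that this is optimal, and how the answer continues for every budget.

The contributions are the following.

- *The minimax rate.* One recursion gives the rate for every learning curve and every number of copies; see Section 2.
- *Unavoidable blind spots.* A lower bound holds for all selectors, including those that warm-start or clone their copies; see Section 3.
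- *One copy per time scale.* A recursive guard responds to sudden improvements while protecting a long training run; see Section 4.
- *A matching selector.* Bandit selection among guarded runs meets the lower bound, with no counterfactual oracle and no stability assumption; see Section 5.

## 2 Runs, Comparators, and the Minimax Rate

**Runs and Live Copies.** A *run* $(z,s)$ is a copy of the parameters initialized in round $s$ and trained under prompt $z\in[K]$ from then on. In round $t\ge s$ it has *age* $t-s+1$ and loss $\ell_t(z,s)\in[0,1]$. Before each round, the selector may discard runs and start new ones, keeping at most $S$ alive. It deploys one live run and observes the losses of all live runs. Discarded runs cannot be recovered, but the selector may remember everything it has observed.

**Learning Curves.** A *learning curve* is a continuous nondecreasing function $H$ on $[1,T]$ with $H(1)=1$ and with $\varepsilon(u)=H(u)/u$ nonincreasing. Set $\varepsilon(u)=1$ for $u<1$ and $\varepsilon(u)=\varepsilon(T)$ for $u>T$. An *environment* consists of run losses and unobserved comparator losses $d_t(z)\in[0,1]$, all fixed in advance, that satisfy the following condition.

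**Assumption 1 (Learning curve).** For all $z$ and $s\le t$,
$$\sum_{r=s}^t\big(\ell_r(z,s)-d_r(z)\big)\le H(t-s+1).$$

Suppose that a trainer has regret at most $H(u)$ after $u$ rounds against all fixed parameters. Then Assumption 1 holds when $d_t(z)$ is the loss of prompt $z$ with its best parameters in hindsight. Online gradient descent on bounded convex Lipschitz problems gives $H(u)=O(\sqrt u)$ (Zinkevich, 2003). The assumption is one-sided and cumulative, so two runs of the same prompt need never behave alike.

**Comparator and Criterion.** The regret $\mathrm{Reg}_T$ is the deployed loss minus $\min_z\sum_td_t(z)$. Let $\mathcal R_S(\delta)$ be the infimum of those $r$ for which some selector, knowing $H,K,T,\delta$, has $\Pr(\mathrm{Reg}_T>r)\le\delta$ in every environment. If $S\ge K$, exponential weights over one run per prompt gives $H(T)+O(\sqrt{T\log(K/\delta)})$. We assume $1\le S<K$ and $T\ge2$ throughout. The letters $c,C$ denote positive absolute constants.

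**The Rate.** For a target regret $R$, define
$$\varepsilon_0=1,\qquad \varepsilon_k=\varepsilon(R/\varepsilon_{k-1}),\qquad \beta=\frac{R^2}{T\varepsilon_{S-1}^2}.\tag{1}$$
The numbers $\varepsilon_k$ are nonincreasing in both $k$ and $R$. Let $R_S$ be the least $R\ge\sqrt T$ such that
$$T\varepsilon(\beta)\le R.\tag{2}$$
It exists by continuity, and $H(T)\le R_S\le T$.

**Theorem 1 (Minimax regret with $S$ copies).** For every learning curve and every $0<\delta\le1/(20S^2T)$,
$$\frac{c\,R_S}{S\log^{3/2}T}\ \le\ \mathcal R_S(\delta)\ \le\ \big(K\log(T/\delta)\big)^{CS}R_S .$$

The recursion has a direct reading. An advantage of $\varepsilon_{k-1}$ per round costs $R$ after $R/\varepsilon_{k-1}$ rounds. A copy that watches for such advantages cannot stay longer than this with one prompt, so it reaches accuracy $\varepsilon_k$. When $S-1$ copies are used in this way, the last one faces a bandit problem with noise $\varepsilon_{S-1}$ per round. Blocks of length $\beta$ then cost $\varepsilon_{S-1}\sqrt{T\beta}=R$ for selection and $T\varepsilon(\beta)$ for retraining.

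**Corollary 1 (Power-law learning curves).** If $H(u)=u^{1-\gamma}$ with $0<\gamma\le1$, then $R_S=T^{\max\{1/2,\alpha_S\}}$, where
$$\alpha_S=\frac{1+\gamma}{1+2\gamma+\cdots+2\gamma^S}=1-\gamma+\frac{2\gamma^{S+1}}{1+2\gamma+\cdots+2\gamma^S}.$$
In particular, $R_S=\sqrt T$ if and only if $\sum_{k=2}^S\gamma^k\ge1/2$.

For $\gamma\le1/2$, every additional copy strictly improves the exponent. No budget $S<K$ then reaches the exponent $1-\gamma$ available with $K$ copies.

**Corollary 2 (Bounded recovery cost).** If $H(u)=\min\{u,H_0\}$ with $1\le H_0\le T$, then
$$R_S=\max\big\{\sqrt T,\ H_0(T/H_0)^{2/(2S+1)}\big\}.$$

Theorem 1 combines Theorems 2 and 3 below. All proofs are in Appendix A.

## 3 Blind Spots and the Lower Bound

**Theorem 2 (Lower bound).** For every selector there is an environment in which
$$\mathrm{Reg}_T\ge \frac{cR_S}{S\log^{3/2}T}$$
with probability at least $1/(10S^2T)$.

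In the hard environments, a small advantage is visible only to sufficiently old runs. A selector that never holds two old runs together cannot distinguish a small permanent advantage from a drift common to all prompts. A selector that does hold two has only $S-2$ copies left for the other prompts. Each finer test occupies one more copy, until some prompt goes unwatched for too long.

The loss of a copy in these environments depends only on the round, its prompt, and the time since that prompt was installed. Carrying weights across a prompt change is then equivalent to a restart, and a clone duplicates an existing run. The bound therefore also covers alternating and population-based selectors that know only Assumption 1.

## 4 Guards and Sudden Improvements

In this section and the next, fix $\delta\le1/2$ and put $R=R_S$ and $L=20\log(KT/\delta)$. "With high probability" means outside a union of events, each of conditional probability at most $e^{-L}$. The whole proof uses fewer than $(KT)^5$ such events.

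**Streams.** The selector may deploy a random live run. A *stream* $y_t\in[-1,1]$ is the loss of a mixture of live runs, chosen before round $t$, minus a small rebate. Rebates absorb negligible errors. They come in units of $\iota=1/(10KT)$, and our constructions use at most $2S+1$ units per round, so their total cost is at most one. Write $y(\mathcal I)=\sum_{t\in\mathcal I}y_t$ and $d(z;\mathcal I)=\sum_{t\in\mathcal I}d_t(z)$.

**Lemma 1 (Protected mixing).** From streams $x,x'$ on at most $b$ rounds, one can form a stream $y$ such that, on every initial segment $\mathcal I$ of those rounds,
$$y(\mathcal I)\le x(\mathcal I)-\big(x(\mathcal I)-x'(\mathcal I)-L\sqrt b\big)_+ .$$

This is the guarantee of Even-Dar et al. (2008) and Sani et al. (2014). Let $g=x(\mathcal I)-x'(\mathcal I)$ and $\theta\ge L\sqrt b$. The lemma gives a *cautious* stream that gains at least $(g-\theta)_+$ over $x$. Exchanging the two roles gives a *committed* stream that gains at least $\max\{g,-\theta\}$ over $x$.

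**Definition 1 (Guard).** A $(k,b,M,F)$-*guard* receives an interval $\mathcal I$ of at most $b$ rounds and a live run of a prompt $i$, with losses $x_t$. It keeps at most $k$ runs alive, counting this one, which it may drop. Let $\mathcal I'$ be the part of $\mathcal I$ before the drop, or all of $\mathcal I$ if there is none. The guard outputs a stream $y$ that satisfies, with high probability,
$$y(\mathcal I)\le \min_z d(z;\mathcal I)+M,\tag{G1}$$
$$y(\mathcal I)\le x(\mathcal I')+d(i;\mathcal I\setminus\mathcal I')-F\,\mathbf 1\{\text{drop}\}.\tag{G2}$$

Condition (G2) lets a guard reuse the copy it was given, provided that it has earned enough to pay for retraining.

**Adding One Copy.** Take an inner $(k,b,M,F)$-guard and an interval of at most $b'$ rounds. Split the interval into at most $n=\lceil b'/b\rceil$ sub-blocks of length at most $b$, and set
$$\tau=H(b),\quad\theta=L\sqrt b+\tau,\quad\kappa=\frac1{2(K+1)^2},\quad\lambda=\frac{\kappa^3}{40M},\quad\eta=\frac{\lambda}{20L}.$$
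Use labels $0,1,\ldots,K$, where $0$ is a second label for prompt $i$. Start with weights $w(0)=1$ and $w(z)=\eta\iota/K$ for $z\ge1$, and let $p$ be the normalized weights. Sub-block $m$ has three steps.

1. *Incumbent.* The incumbent label $i_m$ is $0$ until $p(0)<1/2$ for the first time. At this *handover*, double $w(0)$ and drop the given run if it is still alive. From then on, $i_m$ is a label of largest weight. Apply the inner guard to the given run if it is alive, and otherwise to a fresh run of $i_m$. Let $v_m$ be the total of the inner stream.

2. *Challenger.* Draw one of the following outcomes, independently of the inner guard's coins.
   - Each label $z\ne i_m$ becomes the challenger $J_m$ with probability $q(z)=p(z)+\kappa$.
   - Each prompt $z\in[K]$ is *probed* with probability $\kappa$.
   - With the remaining probability, the added copy is idle.

   This is a distribution because $p(i_m)\ge1/(K+1)$. A challenger or a probe receives a fresh run.

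3. *Update.* Let $a_m(z)$ be the sub-block loss of a fresh run of $z$, and let $g_m(z)=v_m-a_m(z)$. Let $\tilde g_m(z)$ be $g_m(z)$ clipped to $[-\theta,M]$, except that $\tilde g_m(i_m)=0$. If there is a challenger $J$, combine its run with the inner stream, giving weight $p(J)/q(J)$ to the committed stream and the rest to the cautious stream. Afterward, multiply $w(J)$ by $1+\eta\tilde g_m(J)/q(J)$. If there is no challenger, output the inner stream.

Probes are used only in Section 5. Summing over sub-blocks that have a challenger, put
$$Y=\iota+\sum_m\frac{p(J_m)}{q(J_m)}\tilde g_m(J_m),\qquad E=\sum_m\big(\tilde g_m(J_m)-\theta\big)_+ .$$
Since $1-p/q\ge\kappa$, the output satisfies, after one more rebate,
$$y(\mathcal I)\le\sum_m v_m-Y-\kappa E.\tag{3}$$
The incumbent need not challenge itself, so every other label can be oversampled. The resulting surplus $\kappa E$ pays for the variance of large gains.

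**Proposition 1 (One copy per time scale).** Suppose that $4LR\le M\le T$, $4R\le F\le M$, $b\le b'\le T$, and $b'\varepsilon(b)\le2R$. Then the construction is a $(k+1,b',M',F-4R)$-guard with $M'=(KL)^CM$.

Let $b_k=\lceil\min\{T,R/\varepsilon_{k-1}\}\rceil$, so that $b_{k+1}\varepsilon(b_k)\le2R$. Following the given run is a $(1,b_1,4SLR,4SLR)$-guard. Iteration gives a $(k,b_k,M_k,F_k)$-guard with $M_k\le(KL)^{Ck}R$ and $F_k\ge4R$ for each $k\le S-1$. We may assume that every $M_k\le T$, since otherwise the upper bound of Theorem 1 is trivial.

## 5 Selection among Guarded Runs

Guards alone do not reach $R_S$. The remaining improvement comes from learning which prompt to give to the guard. We use the following bandit inequality.

**Lemma 2 (Second-order bandit regret).** Let $X_1,\ldots,X_N\in[-D,D]^K$ with $N\le T$, where $X_j$ is determined before the $j$th draw $I_j$. For $0<\nu\le1/D$, there is an algorithm that observes only $X_j(I_j)$ and satisfies, with high probability and for all $z$,
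$$\sum_j\big(X_j(I_j)-X_j(z)\big)\le\nu\sum_j\big(X_j(I_j)^2+X_j(z)^2\big)+8KL^3/\nu .$$

**Blocks.** Divide time into $N=\lceil T/B\rceil$ blocks of length at most $B=\lceil\min\{T,\beta\}\rceil$. For $S=1$, start a fresh run of $I_j$ in block $j$ and give its total loss to Lemma 2.

For $S\ge2$, give that fresh run to the construction of Section 4, with $b'=B$ and the $(S-1)$-copy inner guard. This uses $S$ copies. Write $b=b_{S-1}$ and $M=M_{S-1}$.

**Using the Probes.** Let $\omega^z_m=\mathbf 1\{z\text{ is probed in sub-block }m\}/\kappa$. In each such sub-block, form the committed stream from the inner stream and the probe. Across all sub-blocks of the block in which $z$ is probed, apply Lemma 1 once more, with the inner stream as $x$ and the committed stream as $x'$. This improves (3) by
$$W=\sum_z\Big(\kappa\sum_m\omega^z_m\max\{g_m(z),-\theta\}-L\sqrt B\Big)_+ .\tag{4}$$

**Learning a Reference.** Raw block losses vary too much to be useful, so we measure them against short runs of a reference prompt $r$. For a block started with prompt $i$, define the observable quantities
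$$\bar Y=Y+\tfrac34\kappa E,\qquad Z(i,r)=\sum_m\omega_m^rg_m(r)-\bar Y-W/2 .$$
Let $\Lambda$ be a sufficiently large absolute power of $KL$, and set
$$D=\Lambda^2M,\qquad\nu=\frac1{\Lambda D},\qquad\Psi(x)=\frac{x}{1+|x|/D}.$$
In block $j$, choose the reference $r_j$ that minimizes $\sum_{j'<j}\Psi(Z_{j'}(I_{j'},r))^2$. Give $\Psi(Z_j(I_j,r_j))$ to Lemma 2.

The map $\Psi$ limits the damage from a poor reference. It also understates unusually good outcomes, and the unreported gain pays for their variance.

**Theorem 3 (Upper bound).** In every environment, this selector has $\mathrm{Reg}_T\le(KL)^{CS}R_S$ with probability at least $1-\delta$.

## 6 Related Work

**Adaptation with Limited Copies.** The question and the comparator come from Kim et al. (2026b). Their suffix-sensitivity bound, which uses the mini-batching of Arora et al. (2012), already gives the $S=1$ upper rate in expectation under a two-sided envelope. The model of live learners without persistence is due to Wu et al. (2021). For i.i.d. data, their bound contains a term $T^{1/(1+\gamma)}$ at every budget. They allow a growing candidate set, whereas our prompts are fixed. We know of no published matching bounds for a fixed $S\ge2$ and a growing learning curve.

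**Memory-Limited Experts.** Peng and Zhang (2023) and Peng and Rubinstein (2023) study experts that need no retraining. The latter obtain $\widetilde O(\sqrt{KT})$ regret with polylogarithmic memory. Using a short-horizon learner to shrink the range seen by a longer one is their idea. Our guard does this with exactly one copy per scale.

**Analytical Tools.** The noise process in the lower bound, and its divergence estimate, are those of Dekel et al. (2014). The weight updates are Prod updates (Cesa-Bianchi et al., 2007). Offsetting variance by taking the better of two options appears in Bhaskara et al. (2023). Lemma 2 adapts the log-barrier technique of Agarwal et al. (2017) and Lee et al. (2020).

## 7 Conclusion

The learning curve and the number of live copies determine the high-probability regret of joint adaptation through (1)–(2). For square-root learning curves, alternation with one copy has exponent $3/4$, and a second copy lowers it to $3/5$. Further copies move it geometrically toward $1/2$, which is reached only when every prompt has a copy of its own.

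## References

- A. Agarwal, H. Luo, B. Neyshabur, R. Schapire. Corralling a band of bandit algorithms. COLT, 2017.
- R. Arora, O. Dekel, A. Tewari. Online bandit learning against an adaptive adversary: From regret to policy regret. ICML, 2012.
- A. Bhaskara, S. Gollapudi, S. Im, K. Kollias, K. Munagala. Online learning and bandits with queried hints. ITCS, 2023.
- N. Cesa-Bianchi, Y. Mansour, G. Stoltz. Improved second-order bounds for prediction with expert advice. Machine Learning, 2007.
- O. Dekel, J. Ding, T. Koren, Y. Peres. Bandits with switching costs: $T^{2/3}$ regret. STOC, 2014.
- E. Even-Dar, M. Kearns, Y. Mansour, J. Wortman. Regret to the best vs. regret to the average. Machine Learning, 2008.
- H. Kim, Y. Lee, G. Lee, C. Finn, K. Lee. WHALE: A simple recipe for joint harness-weight optimization. arXiv:2609.00196, 2026a.
- J. Kim, J. Park, J. Jeong, E.-V. Vlatakis-Gkaragkounis, K. Lee. Where should learning live? Regret analysis for text, parameter, and joint adaptation. arXiv:2611.09701, 2026b.
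- C.-W. Lee, H. Luo, C.-Y. Wei, M. Zhang. Bias no more: High-probability data-dependent regret bounds for adversarial bandits and MDPs. NeurIPS, 2020.
- B. Peng, A. Rubinstein. Near optimal memory-regret tradeoff for online learning. FOCS, 2023.
- B. Peng, F. Zhang. Online prediction in sub-linear space. SODA, 2023.
- A. Sani, G. Neu, A. Lazaric. Exploiting easy data in online optimization. NeurIPS, 2014.
- D. Soylu, C. Potts, O. Khattab. Fine-tuning and prompt optimization: Two great steps that work better together. EMNLP, 2024.
- Q. Wu, C. Wang, J. Langford, P. Mineiro, M. Rossi. ChaCha for online AutoML. ICML, 2021.
- M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. ICML, 2003.

## Appendix A Proofs

### A.1 Runs, Comparators, and the Minimax Rate

*Proof of Corollaries 1 and 2.* Condition (2) forces $R\ge H(T)$, so consider only such $R$.

For a power law, induction gives $\varepsilon_k=\max\{R^{-(\gamma+\cdots+\gamma^k)},T^{-\gamma}\}$, and (2) becomes $T(T\varepsilon_{S-1}^2/R^2)^\gamma\le R$. The second entry of the maximum always satisfies this inequality. The first satisfies it exactly when $R\ge T^{\alpha_S}$. Rearranging $\alpha_S\le1/2$ gives the last claim.

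For bounded recovery cost, $\varepsilon_k=\max\{(H_0/R)^k,H_0/T\}$. For $R<T$, condition (2) becomes $H_0T^2\varepsilon_{S-1}^2\le R^3$, which is equivalent to $R^{2S+1}\ge T^2H_0^{2S-1}$. ∎

### A.2 Blind Spots and the Lower Bound

*Proof of Theorem 2.* Two simple environments handle small $R_S$. Taking $d\equiv0$ and $\ell\equiv\varepsilon(T)$ forces regret $H(T)\ge1$. Next, take $\ell=d$, give prompt 1 independent fair-coin losses, and give all other prompts the complementary losses. The selector's loss is binomial and the best prompt loses at most $T/2$. By the Paley–Zygmund inequality, regret is at least $\sqrt T/4$ with probability at least $3/32$, and averaging fixes the coins.

We may thus assume that $R:=R_S/2>\max\{\sqrt T,H(T),S\}$. Define (1) with this $R$. Since (2) fails, $\varepsilon(\beta)>R/T>\varepsilon(T)$. Hence $1\le\beta<T$, which gives $R/T<\varepsilon_{S-1}$.

**Environments.** Let $h=\lfloor\log_2T\rfloor+1$ and $r=R/(600Sh^{3/2})$. Put
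$$w_k=\Big\lfloor\frac{R}{S\varepsilon_{k-1}}\Big\rfloor,\qquad u_k=1+w_1+\cdots+w_k,\qquad\Delta_k=\frac{\varepsilon_k}8,$$
$$u_*=\max\{\lfloor\beta\rfloor+1,\ u_{S-1}\},\qquad\Delta_*=r/T,$$
with $u_0=1$. Since $u_k-1\le R/\varepsilon_{k-1}$, we have $\Delta_k\le\varepsilon(u)/8$ for all ages $u<u_k$. Likewise $\Delta_*\le\varepsilon(u)/8$ for all ages $u<u_*$.

A *base environment* is given by $z^\circ\in\{1,2\}$ and a sequence with $|\xi_t|\le\Delta_{S-1}$. Its losses are
$$d_t(z)=\tfrac12+\xi_t-\Delta_*\mathbf 1\{z=z^\circ\},\qquad
\ell_t(z,s)=\begin{cases}\frac12+\Delta_{S-1},&\text{age}<u_{S-1},\\ \frac12+\xi_t,&u_{S-1}\le\text{age}<u_*,\\ d_t(z),&\text{age}\ge u_*.\end{cases}$$

A *perturbation* is a triple $(k,z,\mathcal I)$ with $0\le k\le S-2$, $z\le S+1$, and $\mathcal I$ an interval of $w_{k+1}$ rounds. During $\mathcal I$, it subtracts $\Delta_k$ from $d_t(z)$ and from the losses of all runs of $z$ of age at least $u_k$. There are at most $S^2T$ perturbations.

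With or without a perturbation, all losses lie in $[0,1]$. The excess $\ell-d$ at age $u$ is at most
$$\Delta_*\mathbf 1\{u<u_*\}+2\Delta_{S-1}\mathbf 1\{u<u_{S-1}\}+\Delta_k\mathbf 1\{u<u_k\}.$$
Its sum over the first $u$ ages is at most $H(u)/2$, so Assumption 1 holds.

Call a run *old* if its age is at least $u_{S-1}$. Let $\mathcal E$ be the event that two old runs are alive in the same round.

**Case 1: $\Pr(\mathcal E)\ge1/10$ in some base environment.** Say that $(k,z,\mathcal I)$ is *missed* if no run of $z$ of age at least $u_k$ is alive during $\mathcal I$. We claim that some perturbation is missed whenever $\mathcal E$ occurs.

Suppose not. We show by downward induction that $S-k+1$ runs are alive throughout some interval of $u_k$ rounds. For $k=S-1$, this follows from $\mathcal E$. Given the statement for $k\ge1$, choose a prompt $z\le S+1$ used by none of these runs, and let $\mathcal I$ be the last $w_k$ rounds of the interval. Some run of $z$ has age at least $u_{k-1}$ in a round $t\in\mathcal I$. The $u_{k-1}$ rounds ending at $t$ lie in the original interval, which proves the statement for $k-1$. At $k=0$ we obtain $S+1$ live runs, a contradiction.

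Hence one fixed perturbation $(k,z,\mathcal I)$ is missed with probability at least $1/(10S^2T)$. For the coins on which it is missed, the selector behaves identically in the perturbed environment. Its loss in each round is at least the unperturbed $d_t(z)-\Delta_*$. Its regret against $z$ is therefore at least
$$\Delta_kw_{k+1}-\Delta_*T\ge R/(16S)-r\ge r.$$

**Case 2: $\Pr(\mathcal E)<1/10$ in every base environment.** Draw $z^\circ$ uniformly. Let $\rho(t)$ be $t$ with its lowest nonzero binary digit cleared. Set $\xi_0=0$ and $\xi_t=\xi_{\rho(t)}+\zeta_t$, with independent $\zeta_t\sim N(0,\sigma^2)$ and $\sigma=\Delta_{S-1}/(5h)$. Each $\xi_t$ sums at most $h$ increments, so $\max_t|\xi_t|\le\Delta_{S-1}$ with probability at least $0.99$. Each round lies in at most $h$ of the intervals $(\rho(t),t]$, at most one of each dyadic length.

Consider the following simulation of the selector. Let $\chi_t(z)$ indicate that a run of $z$ of age at least $u_*$ is alive, and let $O_t=\xi_t-\Delta_*\chi_t(z^\circ)$. Report $\frac12+O_t$, clipped to $[0,1]$, for old runs and $\frac12+\Delta_{S-1}$ for the others. When $\xi$ is in range and $\mathcal E$ does not occur, the simulation coincides with the real interaction.

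Fix the selector's coins. Given the past, $O_t-O_{\rho(t)}$ is Gaussian with variance $\sigma^2$. Its means under $z^\circ=1$ and $z^\circ=2$ differ by at most $2\Delta_*$, and they agree unless $\chi$ changes in $(\rho(t),t]$. At most $ST/u_*$ runs reach age $u_*$, so $\chi$ changes at most $2ST/\beta$ times. By the chain rule, the divergence between the two laws of $O$ is at most
$$\frac{2\Delta_*^2}{\sigma^2}\cdot\frac{2hST}{\beta}=\frac{6400\,h^3Sr^2}{R^2}\le0.02 .$$
Pinsker's inequality bounds their total variation distance by $0.1$.

With probability at least $0.45$, the simulation therefore deploys a prompt other than $z^\circ$ in at least $T/2$ rounds. The real selector does so, with $\xi$ in range, with probability at least $0.45-0.1-0.01>1/3$. Each such round costs at least $\Delta_*$ against $z^\circ$, and no round has negative cost. By averaging, some base environment gives regret at least $r/2$ with probability at least $1/3$. ∎

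### A.3 Guards and Sudden Improvements

We repeatedly use one standard inequality. Let $\xi_m$ be adapted with $\mu\xi_m\le1$, and let $\mathbb E_m$ denote expectation given the past. Since $e^x\le1+x+x^2$ for $x\le1$,
$$\mathcal M=\exp\Big(\mu\sum_m(\xi_m-\mathbb E_m\xi_m)-\mu^2\sum_m\mathbb E_m\xi_m^2\Big)\quad\text{satisfies}\quad\mathbb E\mathcal M\le1.\tag{5}$$
Thus, with high probability,
$$\sum_m(\xi_m-\mathbb E_m\xi_m)\le\mu\sum_m\mathbb E_m\xi_m^2+L/\mu.\tag{6}$$
In particular, if $\xi_m\in[0,V]$, each of $\sum\xi_m$ and $\sum\mathbb E_m\xi_m$ is at most twice the other plus $4VL$.

When $m$ indexes sub-blocks, the past includes the inner guard's coins for sub-block $m$. Thus $v_m$ is fixed before the draw in Step 2 of the construction.

*Proof of Lemma 1.* Let $\mu=1/(4\sqrt b)$, $\pi=\iota/(4T)$, and $w_t=\pi\prod_{s<t}(1+\mu(x_s-x'_s))$. Give $x'$ weight $w_t/(1+w_t)$, and let $o_t$ be the resulting gain over $x_t$. Then $1+w_{t+1}=(1+w_t)(1+\mu o_t)$, so $\mu\sum o_t\ge(\log w_{\rm end})_+-\pi$.

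Since $\log(1+a)\ge a-a^2$ for $a\ge-1/2$,
$$\log w_{\rm end}\ge\log\pi+\mu\big(x(\mathcal I)-x'(\mathcal I)\big)-1/4 .$$
Finally, $4\log(1/\pi)+1\le L$, and one rebate covers $\pi/\mu$. ∎

*Proof of Proposition 1.* The hypotheses give $n\tau\le4R$ and $nb\le2R^2$, and hence $n\theta^2\le M^2$. Work on the event that all inner guards satisfy (G1)–(G2).

**Potential.** Let $\Phi$ be the total weight. An update multiplies $\Phi$ by $1+\eta p(J)\tilde g(J)/q(J)$, and the handover multiplies it by at most $3/2$. Therefore
$$\log\Phi_{\rm end}\le\eta Y+\log(3/2)\,\mathbf 1\{\text{handover}\}.\tag{7}$$
Without a handover, $\Phi_{\rm end}\ge w(0)=1$. After a handover, the largest weight is at least $2$ and never decreases. In both cases $Y\ge0$.

**Estimation.** Fix a label $z$ and omit it from the notation. Put
$$\hat g_m=\tilde g_m\mathbf 1\{J_m=z\}/q,\qquad P_m=(\tilde g_m-\theta)_+,\qquad P=\sum_mP_m,$$
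with $\hat g_m=0$ when $z=i_m$. Apply (6) with $\mu=\lambda$ to
$$\xi_m=-\hat g_m+\eta\hat g_m^2-\tfrac\kappa2P_m\mathbf 1\{J_m=z\}.$$
Here $|\xi_m|\le2|\hat g_m|$, $\mathbb E_m\hat g_m^2\le\tilde g_m^2/\kappa$, and $\tilde g_m^2\le2\theta^2+2MP_m$. The second-order terms total at most
$$\frac{5\lambda}{\kappa}(2n\theta^2+2MP)\le\frac L\lambda+\frac{\kappa^2}4P.$$
Since $q\ge\kappa$, with high probability
$$\sum_m\tilde g_m+\frac{\kappa^2}4P\le\sum_m(\hat g_m-\eta\hat g_m^2)+\frac\kappa2E+\frac{2L}\lambda.\tag{8}$$
The updates raise $\log w(z)$ by at least $\eta\sum_m(\hat g_m-\eta\hat g_m^2)$, and $w_{\rm end}(z)\le\Phi_{\rm end}$. So (7) bounds the first sum on the right.

**Condition (G1).** Let $d_m(z)$ be the comparator loss on sub-block $m$, and let $f_m(z)=v_m-d_m(z)$. For $z\in[K]$,
$$\max\{f_m(z),-\theta\}\le\tilde g_m(z)+\tau.\tag{9}$$
If $z\ne i_m$, this follows from $f_m(z)\le M$ and $a_m(z)\le d_m(z)+\tau$. If $z=i_m$, the inner guard received a fresh run of $z$, so its condition (G2) gives $f_m(z)\le\tau$.

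The initial weight of $z$ is $e^{-O(L)}$. Hence (7)–(9) give, with $M'=(KL)^CM$,
$$\sum_m\max\{f_m(z),-\theta\}+\frac{\kappa^2}4P\le Y+\frac\kappa2E+M'.\tag{10}$$
Together with (3), this proves (G1).

**Condition (G2).** Call a sub-block *early* if the inner guard receives the given run, and *late* otherwise. Sum the inner condition (G2) over early sub-blocks. This contributes $-F$ if an inner guard drops the given run. Late sub-blocks occur only after a drop, and the argument for (9) gives $f_m(i)\le\tilde g_m(0)+\tau$ in each of them.

Before a handover, $\tilde g_m(0)=0$. If there is none, $\sum_m\tilde g_m(0)=0\le Y$. If there is one, the doubling of $w(0)$ and (7)–(8) give
$$\sum_m\tilde g_m(0)\le Y+\frac\kappa2E+\frac{2L}\lambda-\frac{\log(4/3)}\eta\le Y+\frac\kappa2E-M .$$
Every drop is caused by an inner guard or by a handover. Since $F\le M$ and $n\tau\le4R$,
$$\sum_mv_m\le x(\mathcal I')+d(i;\mathcal I\setminus\mathcal I')+Y+\frac\kappa2E-(F-4R)\mathbf 1\{\text{drop}\}.\tag{11}$$
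Together with (3), this proves (G2). ∎

### A.4 Selection among Guarded Runs

*Proof of Lemma 2.* Let $l_j=\nu X_j/(2L^2)$. Run mirror descent with regularizer $-\sum_z\log p(z)$ and unit step on the distributions with $p\ge1/(KN)$, starting from the uniform one. Draw $I_j\sim p_j$ and use the vector
$$y_j(z)=\frac{l_j(z)\mathbf 1\{I_j=z\}}{p_j(z)}-\frac{\rho_j(z)-\rho_{j-1}(z)}L,\qquad\rho_j(z)=\max_{j'\le j}\frac1{p_{j'}(z)},\quad\rho_0=0 .$$
The stability term in step $j$ is at most $\sum_z[p_jy_j-\log(1+p_jy_j)]\le\sum_z(p_jy_j)^2$, because $|p_jy_j|\le1/2$. For each $z$, we also have $\sum_jp_j(\rho_j-\rho_{j-1})\le1+\log N\le L$. The mirror-descent inequality therefore gives, for every feasible $p$,
$$\sum_jl_j(I_j)\le\sum_j\langle p,y_j\rangle+2\sum_jl_j(I_j)^2+K\log N+2K .$$

For each $z$ and each power of two $V\le2KN$, apply (6) with $\mu=2L^2/V$ to the importance-weighted losses in those steps where $1/p_j(z)\le V$. Choosing $V\in[\rho_N(z),2\rho_N(z))$ bounds their total deviation by $2L^2\sum_jl_j(z)^2+\rho_N(z)/L$. Hence
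$$\sum_jy_j(z)\le\sum_j\big(l_j(z)+2L^2l_j(z)^2\big)\qquad\text{for all }z.$$
Take $p$ to be the point mass at $z$ mixed with weight $1/N$ on the uniform distribution. The mixing costs at most $2$. Rescaling proves the lemma. ∎

*Proof of Theorem 3.* By (2), $NH(B)\le2R$. For $S=1$, we have $B\sqrt N\le2R$, and Lemma 2 with $D=B$ and $\nu=1/(B\sqrt N)$ proves the claim. Let $S\ge2$.

**Parameters.** We first check that $b\le B\le b_S$, so that Proposition 1 applies.

- If $\beta<R/\varepsilon_{S-2}$, then $T\varepsilon_{S-1}\le T\varepsilon(\beta)\le R$, so $\beta\ge T$ and $B=T$. Hence $B\ge b$ in all cases.
- If $R/\varepsilon_{S-1}\le T$, then $\beta\le R/\varepsilon_{S-1}$, and otherwise $b_S=T$. Hence $B\le b_S$.

Below, $\lesssim$ and $\widetilde O$ hide absolute powers of $KL$ that do not depend on $\Lambda$. Put $\Gamma=n\tau+L\theta\sqrt n$. Since $n\tau\le2B\varepsilon_{S-1}$, $B\le2\beta$, and $Nnb\le4T$,
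$$N\Gamma^2\lesssim R^2\le M^2.\tag{12}$$

**Coupling and notation.** In each block, imagine running the construction from every starting prompt $i$, with the same probes. Then $X_j(i)=\Psi(Z_j(i,r_j))$ is determined independently of the draw $I_j$, as Lemma 2 requires.

Fix a best prompt $z^\star$ and omit the block index. Write $f_m=f_m(z^\star)$, and define $P_m,P$ for the label $z^\star$. Cap $f_m$ at $M$, which changes nothing when the inner guards succeed. Put
$$f^\flat_m=\max\{f_m,-\theta\},\qquad u_m=f_m^\flat-f_m\ge0.$$
By (9), $f^\flat_m\le2\theta+P_m$, so $(f_m^\flat)^2\le8\theta^2+2MP_m$.

Except in Step 3, these quantities refer to the prompt $I$ actually drawn. With $r=r_j$, define
$$G=\sum_m\omega_m^r\big(d_m(z^\star)-a_m(r)\big),\qquad A=\sum_m\omega^r_mf_m^\flat-\bar Y,\qquad U=\sum_m\omega^r_mu_m .$$
Then $Z(I,r)=G+A-U-W/2$, and $G$ is the same for every starting prompt. Define $A',U'$ in the same way with $\omega^{z^\star}$ in place of $\omega^r$. Summing over blocks, let
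$$\mathcal N=\sum\big(\Psi(A_-)^2+\Psi(U)^2\big),\qquad\mathcal W=\sum W,\qquad\mathcal A=\sum A_+^2,$$
$$\mathcal G=\sum\Psi(G)^2,\qquad\mathcal X=\sum X(I)^2 .$$

The function $\Psi$ is increasing and 1-Lipschitz, and $|\Psi|$ is subadditive. Its derivative $(1-|\Psi|/D)^2$ is even and decreases in $|x|$. Hence
$$|\Psi(x+a)-\Psi(x)|\le2\Psi(|a|/2)\le|a|-\frac{\Psi(a)^2}{2D},\tag{13}$$
$$|\Psi(x+a)-\Psi(x)-a|\le\frac{2|a|(|\Psi(x)|+|a|)}D\le\frac{3a^2}{\Lambda M}+\frac{\Psi(x)^2}{\Lambda D}.\tag{14}$$

**Step 1: from regret to the bandit's loss.** By (3)–(4), the regret of the output stream in a block is at most
$$\Big(\sum_mf_m^\flat-\bar Y\Big)-\sum_mu_m-\frac\kappa4E-W .$$
Rebates and sampling from the mixtures add $O(\sqrt{TL})$ overall, by Azuma's inequality.

Apply (6) with $\mu=\lambda$ to $(1-\omega^r_m)f_m^\flat$ over the entire horizon. By (12), the total is at most $\frac{\kappa^2}{20}\sum P+\widetilde O(M)$. The conditional mean of the $m$th term of $E$ is at least $\kappa P_m$, so $\kappa\sum P\le2\sum E+4ML$. The total is thus at most $\frac\kappa4\sum E+\widetilde O(M)$.

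Next, the product of $(1+\omega^r_mu_m/2D)e^{-u_m/2D}$ over all sub-blocks has mean at most one. With high probability, the total of the $u_m$ is therefore at least $\sum2D\log(1+U/2D)-2DL$. Moreover,
$$2D\log\Big(1+\frac U{2D}\Big)\ge\frac U{1+U/4D}\ge2\Psi(U/2)+\frac{\Psi(U)^2}{4D}.$$
Consequently,
$$\mathrm{Reg}_T\le\sum\Big(A-2\Psi(U/2)-\frac{\Psi(U)^2}{4D}-W\Big)+\widetilde O(D).$$

By (13), $X(I)\ge\Psi(G+A)-2\Psi(U/2)-W/2$. Bound $\Psi(G+A)-\Psi(G)$ from below by (13) when $A<0$ and by (14) when $A\ge0$. This gives
$$\mathrm{Reg}_T\le\sum\big(X(I)-\Psi(G)\big)-\frac{\mathcal N}{4D}-\frac{\mathcal W}2+\frac{3\mathcal A}{\Lambda M}+\frac{\mathcal G}{\Lambda D}+\widetilde O(D).\tag{15}$$

**Step 2: second moments.** Apply (6) with $\mu=\lambda$ to $(\omega_m-1)f^\flat_m$ within one block, and then use (10). With high probability, $A,A'\le V$ in every block, for a deterministic $V\lesssim M$.

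By (4), $\bar Y\ge0$, and $f_m\le g_m(z^\star)+\tau$,
$$A'\le\sum_m\omega^{z^\star}_mf^\flat_m\le\frac{W+\Gamma}\kappa,\qquad A'-U'-\frac W2-\frac\Gamma\kappa\le Z(I,z^\star)\le\frac{W+\Gamma}\kappa.\tag{16}$$
Therefore
$$(A'_+)^2\lesssim\Gamma^2+MW,\qquad\Psi(Z(I,z^\star))^2\lesssim\Gamma^2+DW+\Psi(A'_-)^2+\Psi(U')^2 .$$

The quantities $v_m,Y,E$ depend on which sub-blocks contain probes, but not on which prompts are probed. So $(A,U)$ and $(A',U')$ have the same law given earlier blocks. Apply the factor-two consequence of (6) to both pairs, using the bounded functions $\min\{A_+,V\}^2$ and $\Psi(A_-)^2+\Psi(U)^2$. With (12), this yields
$$\mathcal A\lesssim M^2+M\mathcal W,\qquad\sum\Psi(Z(I,z^\star))^2\lesssim D^2+D\mathcal W+\mathcal N.\tag{17}$$

When a reference is chosen for the last time, its accumulated score is at most that of $z^\star$. Thus $\mathcal X\le K\big(\sum\Psi(Z(I,z^\star))^2+D^2\big)$. Also $|\Psi(G)|\le|X(I)|+|\Psi(A)|+\Psi(U)+\Psi(W)$. It follows that
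$$\mathcal X+\mathcal G\lesssim D^2+D\mathcal W+\mathcal N.\tag{18}$$

**Step 3: the comparator's arm.** In this step, all quantities refer to the construction started from $z^\star$. Put $x=Z(z^\star,r)-G$ and $\bar f_m=\max\{f_m,-M'-\theta\}$. With high probability,
$$s:=H(B)+Y+\frac\kappa2E-\sum_m\bar f_m\ \ge\ 0 .$$
If no term is clipped, this follows from (11) and Assumption 1. Otherwise $\sum\bar f_m\le\sum f^\flat_m-M'$, and it follows from (10).

Let $\xi_m=(\omega_m^r-1)\bar f_m-\frac\kappa4P_m\mathbf 1\{J_m=z^\star\}$. Then $|\xi_m|\lesssim M$, and
$$x\le H(B)-s-\frac W2+\sum_m\xi_m,\qquad\mathbb E_m\xi_m\le-\frac{\kappa^2}4P_m,\qquad\mathbb E_m\xi_m^2\le\frac{2\bar f_m^2}\kappa+MP_m.\tag{19}$$

We next bound $\sum\bar f_m^2$. Azuma's inequality for $(1-\omega^{z^\star}_m)\min\{f_m^\flat,2\theta\}$ and the first part of (16), which holds for any starting prompt, give $\sum f^\flat_m\lesssim\Gamma+W+P$. Also $\sum\bar f_m\ge-s$. The numbers $f^\flat_m-\bar f_m\in[0,M']$ therefore have sum $\Sigma\lesssim\Gamma+W+P+s$, and their squares sum to at most $\min\{\Sigma^2,M'\Sigma\}$. Hence
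$$\sum_m\bar f_m^2\lesssim\Gamma^2+M(W+P+s).\tag{20}$$

Take $\mu=(KL)^{-C}/M$ with $C$ large, and define $\mathcal M$ by (5). The negative terms in (19) absorb the contribution of $W+P+s$ in (20). Using (12) and $NH(B)\le2R$, we obtain, with high probability,
$$\mu x\le\log\mathcal M+\mu H(B)+\widetilde O(\mu^2\Gamma^2)\le\log\mathcal M+1/N .$$

Let $\bar x$ be $x$ clipped to $[-2/\mu,\,2L/\mu]$. By Markov's inequality, $x\le\bar x$ with high probability. We always have $(1+\mu\bar x/2)^2\le\min\{e^{\mu x},(1+L)^2\}$. The exceptional event has conditional probability at most $e^{-3L/4}$, so, given earlier blocks,
$$\mathbb E\big[\mu\bar x+\mu^2\bar x^2/4\big]\le e^{1/N}-1+(1+L)^2e^{-3L/4}\le3/N .$$
Apply (6) across blocks, with parameter $1/(8L^2)$, to $\mu\bar x+\mu^2\bar x^2/8$, whose absolute value is at most $L\mu|\bar x|$. Writing $\mathcal Q=\sum\bar x^2$, we get
$$\sum\bar x\le-\frac\mu8\mathcal Q+\widetilde O(M).\tag{21}$$

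**Step 4: conclusion.** The map $a\mapsto a+\nu a^2$ increases on $[-D,D]$. In Lemma 2, we may therefore replace $X(z^\star)$ by its upper bound $\Psi(G+\bar x)$. By (14) and (21),
$$\sum\big(X(I)-\Psi(G)\big)\le-\frac\mu8\mathcal Q+\frac{3\mathcal Q}{\Lambda M}+\frac{\mathcal X+3\mathcal G+2\mathcal Q}{\Lambda D}+\widetilde O(\Lambda D).$$
Substituting into (15) and using (17)–(18) gives
$$\mathrm{Reg}_T\le-\frac{\mathcal N}{4D}-\frac{\mathcal W}2-\frac\mu8\mathcal Q+\frac{\widetilde O(1)}\Lambda\Big(\frac{\mathcal N}D+\mathcal W+\frac{\mathcal Q}M\Big)+\widetilde O(\Lambda D).$$
Neither $\mu$ nor the hidden factors depend on $\Lambda$. When $\Lambda$ is a large enough absolute power of $KL$, the three negative terms absorb the fourth. Hence $\mathrm{Reg}_T\le\widetilde O(\Lambda^3M)\le(KL)^{CS}R_S$. ∎

## Appendix B Limitations

The bounds match in their dependence on the horizon and the learning curve for each fixed $S$. We have not optimized the polynomial dependence on $K$.

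Theorem 1 concerns failure probabilities of order $1/T$ or smaller. Its upper bound also controls expected regret, but for $S\ge2$ the minimax expected regret may be smaller.

The lower bound treats training as a black box with a known learning curve. A selector that inspects or compresses parameters, or that exploits a particular model class, is outside its scope. Tasks that react to the deployed configuration are also excluded.
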